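\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tf}{\theta_{\mathrm{full}}}
\newcommand{\om}{\textsc{om}}
\newcommand{\am}{\textsc{am}}
\newcommand{\sgd}{\textsc{sgd}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Worth of an Oracle:\\ Minimax Rates for Unlearning by Output Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

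\begin{document}
\maketitle

\begin{abstract}
Oracle matching unlearns training data by fine-tuning a model on the outputs that a retrained model would produce. For ridge regression, Georgiev et al.\ proved that it converges exponentially, whereas constant-step \sgd{} on the retain set has error $\Omega(1/t^2)$. Their theorem compares two particular algorithms, depends on the smallest nonzero eigenvalue of the data, and assumes exact outputs. We determine the best error that \emph{any} algorithm can guarantee after reading $t$ retain examples, for \emph{every} covariance spectrum, once $t$ exceeds a constant multiple of the condition number. Without an oracle, the error is of order $1/t$ and is an explicit sum with one term per eigenvalue. An oracle multiplies the term of an eigenvalue $\gamma$ by $e^{-\Theta(t\gamma/\beta)}$, where $\beta$ bounds the squared input norms. Both rates are tight up to universal constants, and we find the rate for inexact datamodels up to a logarithmic factor. The oracle's advantage over all oracle-free algorithms is therefore exponential when the spectrum is bounded away from zero, and polynomial when it decays as a power law. In the latter case oracle matching itself can stall, and a new streaming algorithm, Anchored Matching, is optimal.
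\end{abstract}

\section{Introduction}

An unlearning algorithm receives a model trained on a dataset $S$ and a forget set $S_F\subset S$. It should return a model close to one trained on the retain set $S_R=S\setminus S_F$, at much less than the cost of retraining \cite{GGVZ19,NRS21}. Georgiev et al.\ \cite{GRP24} proposed to do so by fine-tuning on the retrained model's outputs. In \emph{oracle matching} (\om) these outputs are exact. In \emph{datamodel matching} they are predicted by a data attribution method \cite{IPE22}.

The main theorem supporting this approach \cite[Theorem 2]{GRP24} concerns ridge regression. Let $\gamma_{\min}$ be the smallest nonzero eigenvalue of the second-moment matrix of the inputs in $S$. After $t$ stochastic steps of small constant size $\eta$, the relative squared distance to the retrained model is $O((1-\eta\gamma_{\min})^t)$ for \om{} and $\Omega(1/t^2)$ for \sgd{} on the retain set.

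This leaves the value of the outputs undetermined. Better oracle-free methods now exist, which use the forget set to reduce variance \cite{VLS26,XZL26}, and the theorem does not cover them. Its guarantee for \om{} is lost if a single eigenvalue is tiny. It also says nothing about inexact outputs. The closest algorithm-independent result that we know, due to Xie, Zhang and Li \cite{XZL26}, treats well-conditioned data and has no oracle.

\paragraph{This work.}
We find the minimax error with exact outputs, with inexact outputs and with no outputs, as a function of the whole spectrum. Table~\ref{tab:rates} gives four examples. The result rests on two ideas.
\begin{enumerate}
\item \textbf{Anchor, then match.} Matching is slow in directions where the data have little variance. In those directions, the optimality condition of the trained model already locates the retrained model well. We use this condition first and match afterwards. The analysis needs a new inequality for products of random contractions, which damps each eigenvalue's contribution at its own exponential rate.
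\item \textbf{Hiding the target by symmetry.} Exact outputs are real numbers, so one of them could reveal a great deal. They are, however, invariant under rotations of the data. For each spectrum we build sparse datasets in which a prescribed part of the target lies in directions that the algorithm never sees.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Spectrum & & No outputs & Exact outputs\\
\midrule
Flat & $\gamma_j\asymp\beta/r$ & $r/t$ & $e^{-\Theta(t/r)}$\\
Spiked & $\gamma_1\asymp\beta$, other $\gamma_j\asymp\beta/r$ & $r^2/t$ & $e^{-\Theta(t/r)}$\\
Power law & $\gamma_j\asymp\beta j^{-\alpha}$, fixed $\alpha>1$ & $\kappa^{1+1/\alpha}/t$ & $\kappa^2/t^{2-1/\alpha}$\\
Geometric & $\gamma_j\asymp\beta2^{-j}$ & $\kappa/t$ & $\kappa^2/t^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Minimax relative error after $t\ge25\kappa$ queries} (Theorem~\ref{thm:minimax}), up to constants and capped at $1$. The first two rows have rank $r$ and per-example ridge penalty $\mu\le\gamma_r$. The last two have $r\to\infty$, $\mu\le\gamma_1$ and $\kappa=\beta/\mu$.}
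\label{tab:rates}
\end{table}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the minimax error. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:disc} discusses their limitations. Related work and proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Unlearning in ridge regression}

For $\lambda>0$, the learning algorithm is
\[
\mathcal A(S)=\arg\min_{\theta\in\R^d}\sum_{(x,y)\in S}(x^\top\theta-y)^2+\lambda\|\theta\|^2 .
\]
All inputs satisfy $\|x\|^2\le\beta$. Let $\tf=\mathcal A(S)$, $\theta_*=\mathcal A(S_R)$ and $\Delta=\theta_*-\tf$, and assume $\Delta\ne0$. As in \cite[Theorem 2]{GRP24}, we measure the relative squared error
\[
R(\theta)=\|\theta-\theta_*\|^2/\|\Delta\|^2 .
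\]
Put $n=|S_R|$, $\mu=\lambda/n$, $\Sigma=\frac1n\sum_{S_R}xx^\top$ and $H=\Sigma+\mu I$. Subtracting the optimality conditions of $\tf$ and $\theta_*$ gives
\begin{equation}\label{eq:anchor}
H\Delta=g,\qquad\text{where}\quad g=\frac1n\sum_{(x,y)\in S_F}(x^\top\tf-y)\,x .
\end{equation}
The vector $g$ can be computed without reading the retain set.

Fix an $r$-dimensional subspace containing all inputs of $S$, for example their span. All matrices below act on this subspace. Let $\gamma_1\ge\dots\ge\gamma_r\ge0$ be the eigenvalues of $\Sigma$, and define
\begin{equation}\label{eq:v}
h_j=\gamma_j+\mu,\qquad \kappa=\frac{\beta}{h_r},\qquad
v_j=\min\Big\{\gamma_j,\ \Big(\gamma_1-\sum_{i>j}\gamma_i\Big)_+\Big\}.
\end{equation}
In words, $v$ keeps the eigenvalues from the smallest upward until their total reaches $\gamma_1$.

\subsection{Oracles and datamodels}

Each example $(x,y)\in S$ comes with an \emph{output} $o$, meant to predict $x^\top\theta_*$.

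\begin{definition}[Accuracy of outputs]
The outputs are \emph{$\delta$-accurate} if the averages of $(o-x^\top\theta_*)^2$ over $S_R$ and over $S_F$ are both at most $\delta^2\beta\|\Delta\|^2$.
\end{definition}

An oracle has $\delta=0$ and a datamodel has $\delta>0$. When $\delta=\infty$ the outputs are arbitrary, which is the oracle-free setting. We use the convention $0\cdot\infty=0$.

\section{Evaluating arbitrary unlearning algorithms}\label{sec:model}

To cover all methods at once, we charge only for reading the retain set.

\begin{definition}[Query algorithm]
A \emph{$t$-query algorithm} is given $\tf,n,\lambda,\beta$ and the whole forget set with its outputs. It adaptively picks at most $t$ retain indices, sees $(x,y,o)$ for each, and returns a model $\hat\theta$. It may use randomness and unlimited computation.
\end{definition}

This includes $t$ steps of \sgd{} with any step-size rule, momentum, variance reduction, gradient ascent on the forget set, and Newton steps with a subsampled Hessian.

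\begin{definition}[Minimax error]
Fix numbers $\gamma_1\ge\dots\ge\gamma_r\ge0$, $\mu$ and $\beta$. The class $\mathcal C$ consists of the instances of any size with $d>|S|$, $\lambda/n=\mu$ and $\|x\|^2\le\beta$, whose inputs lie in an $r$-dimensional subspace on which the $j$-th eigenvalue of $\Sigma$ is in $[\gamma_j/2,2\gamma_j]$ for every $j$. We set
\[
\cR_t(\delta)=\inf_{t\text{-query algorithms}}\ \ \sup_{\mathcal C,\ \delta\text{-accurate outputs}}\E\,R(\hat\theta).
\]
\end{definition}

For a class, the quantities \eqref{eq:v} are computed from the numbers that define it.

\section{\am: Unlearning by anchoring and matching}\label{sec:alg}

\subsection{Motivation: the weak directions problem}

With exact outputs, $t$ matching steps of size $1/\beta$ on random retain points multiply the expected error vector by $(I-\Sigma/\beta)^t$. Along an eigenvector with $\gamma_j\ll\beta/t$, almost nothing happens. Sampling uniformly from all of $S$ does not help when $t|S_F|\ll n$, because a forget point is then unlikely to be drawn. In the last two rows of Table~\ref{tab:rates}, this version of \om{} therefore has worst-case error near $1$.

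Equation~\eqref{eq:anchor} has the opposite strength. It can be written as $\mu\Delta=g-\Sigma\Delta$, and in a weak direction the unknown term $\Sigma\Delta$ is an average of samples with small variance. So we first solve \eqref{eq:anchor} by stochastic approximation, and then let matching remove the noise left in the strong directions.

\subsection{The anchored matching algorithm}

Algorithm~\ref{alg:am} maintains an estimate $u$ of $\Delta$. Its first recursion is the variance-reduced update of \cite{JZ13,VLS26}, specialized to quadratics. We average it over two windows and extrapolate, so that the result has no bias in directions with $\gamma_j=0$. This matters because matching could not correct such a bias later.

\begin{algorithm}[ht]
\caption{Anchored Matching (\am)}\label{alg:am}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tf$; $g$ from \eqref{eq:anchor}; window length $m$; number of matching steps $s$
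\State $u\gets0$, \ $u_0\gets0$, \ $\eta\gets1/(2\beta)$
\If{$m>0$} \Comment{Anchoring}
\For{$l=0,\dots,3m-1$}
\State Draw a uniform retain input $x_l$ and set $u_{l+1}\gets u_l-\eta(x_lx_l^\top u_l+\mu u_l-g)$
\EndFor
\State $\bar u_1\gets\frac1m\sum_{l=m}^{2m-1}u_l$, \quad $\bar u_2\gets\frac1m\sum_{l=2m}^{3m-1}u_l$
\State $\rho\gets(1-\eta\mu)^m$ if $m\mu\ge\beta$, and $\rho\gets0$ otherwise
\State $u\gets(\bar u_2-\rho\bar u_1)/(1-\rho)$
\EndIf
\For{$s$ steps} \Comment{Matching}
\State Draw a uniform retain example $(x,y,o)$ and set $u\gets u-\frac1\beta\big(x^\top(\tf+u)-o\big)x$
\EndFor
\State \textbf{Return} $\hat\theta=\tf+u$
\end{algorithmic}
\end{algorithm}

All draws are independent. The algorithm makes at most $3m+s$ queries, spends $O(d)$ time on each, and uses $O(d)$ memory.

\section{Convergence theory}\label{sec:theory}

\paragraph{A guarantee for every dataset.}
Our first result allows arbitrarily small eigenvalues and any number of examples.

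\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
Take any instance with $\mu\le\beta$ and $\delta$-accurate outputs. For integers $m\ge2\kappa$ and $s\ge0$, Algorithm~\ref{alg:am} satisfies
\[
\E\,R(\hat\theta)\le\frac{C\beta}{m}\sum_{j=1}^r\frac{v_j}{h_j^2}\,e^{-s\gamma_j/(6\beta)}+2s\delta^2 .
\]
For $m=0$ it satisfies $\E\,R(\hat\theta)\le e^{-s\gamma_r/\beta}+s\delta^2$. If $\delta=0$, each further matching step on a uniform example of the full dataset $S$ multiplies the expected error by at most $1-\gamma_{\min}/\beta$.
\end{theorem}

The displayed bound is the new part. The other two statements follow from the standard Kaczmarz calculation \cite{SV09}. The last one shows that the rate of \cite{GRP24} can be had on top of ours.

\paragraph{The minimax rates.}
For a budget of $t$ queries, define
\[
w_j=\frac{\beta}{t}\cdot\frac{v_j}{(\gamma_j+\mu)^2},\qquad
\cE_t(s)=\min\Big\{e^{-s\gamma_r/\beta},\ \sum_{j=1}^r w_j\,e^{-s\gamma_j/\beta}\Big\}.
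\]

\begin{theorem}[Proof in Appendix~\ref{app:minimax}]\label{thm:minimax}
Let $r\ge2$, $\sum_j\gamma_j\le\beta/32$, $0<\mu\le\gamma_1$ and $t\ge25\kappa$.
\begin{enumerate}
\item[(a)] \emph{No outputs.}
\[
c\,\min\Big\{1,\sum_jw_j\Big\}\le\cR_t(\infty)\le C\,\min\Big\{1,\sum_jw_j\Big\}.
\]
\item[(b)] \emph{Exact outputs.}
\[
c\,\cE_t(Ct)\le\cR_t(0)\le C\,\cE_t(ct).
\]
\item[(c)] \emph{Datamodel outputs.} For $0<\delta<\infty$,
\[
\frac{c}{\log(e+\kappa/\delta^2)}\min_{0\le s\le t}\big\{\cE_t(Cs)+s\delta^2\big\}
\le\cR_t(\delta)\le C\min_{0\le s\le t}\big\{\cE_t(cs)+s\delta^2\big\}.
\]
\end{enumerate}
Algorithm~\ref{alg:am} attains all the upper bounds. The lower bounds hold already for $|S_F|=1$.
\end{theorem}

Every dataset has $\tr\Sigma\le\max\|x\|^2$, so the trace condition can be met by enlarging $\beta$ by a constant factor.

The term $w_j$ is the sampling error of \eqref{eq:anchor} along the $j$-th eigenvector. The sampled vector $xx^\top\Delta$ has variance at most $\beta\gamma_j\|\Delta\|^2$ in that direction, and at most $\beta\gamma_1\|\Delta\|^2$ in total. The worst way to spend the total is on the smallest eigenvalues, which explains $v_j$. A direction of variance $\gamma_j$ can be confined to a fraction of about $\gamma_j/\beta$ of the examples. The factor $e^{-t\gamma_j/\beta}$ is the chance of missing all of them, in which case the outputs do not help.

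Part (a) extends the separation of \cite{GRP24} from \sgd{} to all oracle-free algorithms, with the correct power of $t$. For the spiked spectrum, reaching a small error $\epsilon$ takes $\Theta(r^2/\epsilon)$ queries without outputs and $\Theta(r\log(1/\epsilon))$ with them. There is thus a quadratic gap even at constant accuracy. Part (c) says that with a datamodel it is nearly optimal to stop matching early.

\paragraph{\sgd{} on a fixed dataset.}
Theorem~\ref{thm:minimax} is a worst-case statement, while the $\Omega(1/t^2)$ bound of \cite{GRP24} holds on each instance with nonzero gradient noise. That bound also improves to $\Omega(1/t)$, even for varying step sizes. The argument is routine (compare \cite{NND19}), and we include it for completeness.

\begin{proposition}[Proof in Appendix~\ref{app:sgd}]\label{prop:sgd}
For $i\in S_R$ let $f_i(\theta)=\frac12(x_i^\top\theta-y_i)^2+\frac\mu2\|\theta\|^2$. Put $\sigma_f^2=\E_i\|\nabla f_i(\theta_*)\|^2$ and $L=\beta+\mu$. Started at $\tf$, \sgd{} with any deterministic step sizes in $[0,1/(2L)]$ satisfies
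\[
\E\|\theta_t-\theta_*\|^2\ge\frac{\min\{2\|\Delta\|^2,\ \sigma_f^2/(4L^2)\}}{t+2}.
\]
\end{proposition}

\section{Conclusion and Discussion}\label{sec:disc}

In ridge regression, retrained outputs remove the sampling error in directions with eigenvalue well above $\beta/t$, and leave it in the others. Several questions remain open.

\paragraph{Budgets close to a full pass.}
Our hard instances have $n$ large compared with $t$ and $r$, and we do not quantify how large. Some such condition is necessary, since $n$ queries determine $\theta_*$. For linearly independent inputs, Theorem~\ref{thm:upper} and Proposition~\ref{prop:sgd} apply, but we do not prove a minimax lower bound.

\paragraph{Remaining gaps.}
We do not identify the constant in the exponent of part (b), remove the logarithm in part (c), or treat $t<25\kappa$.

\paragraph{Other resources and models.}
Like \cite{GRP24}, we do not charge for building the datamodel, and our theory measures distance between parameters. The lower bounds do not cover other stored information, such as the full Hessian. Whether anchoring helps in neural networks is untested.

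\appendix

\section{Related work}

\paragraph{Limits of unlearning.}
Xie, Zhang and Li \cite{XZL26} estimate a population parameter from the trained model, the forget set and $t$ retain samples. For well-conditioned sub-Gaussian data they prove a minimax rate whose squared unlearning cost is proportional to $d/t$. So an algorithm-independent $1/t$ barrier was already known in a related model. The new content of Theorem~\ref{thm:minimax}(a) is its dependence on an arbitrary spectrum, and parts (b) and (c) have no counterpart there. Lower bounds for certified methods that ignore the forget set appear in \cite{VLNS25}. Cheng et al.\ \cite{CSZ26} use indistinguishable datasets to bound unlearning from partial information in a ReLU model.

\paragraph{Anchored updates.}
Equation~\eqref{eq:anchor} is standard and underlies \cite{XZL26,VLS26}. The latter obtains an $\widetilde O(1/t)$ rate for general smooth strongly convex losses, with polynomial dependence on the condition number. The same recursion is used for inverse Hessian-vector products in \cite{ABH17}. Iterate averaging \cite{PJ92}, its analysis through covariance recursions \cite{JKK18}, and extrapolation to cancel bias \cite{Bac21} are established tools.

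\paragraph{Kaczmarz methods and distillation.}
A matching step is a relaxed randomized Kaczmarz step \cite{SV09}, and that paper already uses rarely occurring rows to show tightness. Steinerberger \cite{Ste21} computes the expected error along each singular vector. We need second moments, in which the directions mix. Derezi\'nski and Dong \cite{DD26} study the same second-moment operator and obtain a worst-case $O(1/t)$ residual, whereas Lemma~\ref{lem:filter} keeps track of the whole spectrum. Lemma~\ref{lem:major} is a matrix analogue of the bound on the number of walks in a graph by powers of its degrees \cite{FG09}. Linear distillation is analyzed in \cite{PL19}, and distillation is interpreted as variance reduction in \cite{SPA23}.

\section{Linear model analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Rescale the labels and outputs so that $\|\Delta\|=1$. Call a matrix $N$ \emph{admissible} if $0\preceq N\preceq\Sigma$ and $\tr N\le\gamma_1$. If $0\le b_j\le\gamma_j$ and $\sum_jb_j\le\gamma_1$, then
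$\sum_{i\ge j}b_i\le\min\{\gamma_1,\sum_{i\ge j}\gamma_i\}=\sum_{i\ge j}v_i$ for all $j$. Summation by parts gives
\begin{equation}\label{eq:knap}
\sum_jb_j\phi_j\le\sum_jv_j\phi_j\qquad\text{whenever }0\le\phi_1\le\dots\le\phi_r .
\end{equation}
The diagonal of an admissible matrix in the eigenbasis of $\Sigma$ is such a vector $b$.

\paragraph{The anchoring phase.}

\begin{lemma}\label{lem:anchor}
If $m\ge2\kappa$, the vector $u$ at the end of anchoring satisfies
\[
\E(u-\Delta)(u-\Delta)^\top=\frac{154\beta}{m}H^{-1}NH^{-1}
\]
for some admissible $N$.
\end{lemma}

\begin{proof}
Let $A=I-\eta H$. Then $0\preceq A\prec I$ and $\eta\sum_{i\ge0}\Sigma A^{2i}\preceq\eta\sum_{i\ge0}HA^i=I$. By \eqref{eq:anchor},
\[
u_{l+1}-\Delta=A(u_l-\Delta)+\eta\xi_l,\qquad \xi_l=(\Sigma-x_lx_l^\top)u_l ,
\]
and the $\xi_l$ are martingale differences. Put $U_l=\E u_lu_l^\top$ and $\Xi_l=\E\xi_l\xi_l^\top$. Since $\Xi_l\preceq\E_x[(x^\top U_lx)xx^\top]$, we have
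\[
\Xi_l\preceq\beta\|U_l\|\Sigma,\qquad\tr\Xi_l\le\beta\tr(\Sigma U_l).
\]
The mean $\E u_l=(I-A^l)\Delta$ has norm at most $1$, and
\[
U_l=(\E u_l)(\E u_l)^\top+\eta^2\sum_{i<l}A^{l-1-i}\,\Xi_i\,A^{l-1-i}.
\]
By induction $\|U_l\|\le1+2\eta\beta=2$. Summing the trace bound over $l<3m$ gives $\sum_l\tr\Xi_l\le3m\beta\gamma_1+\eta\beta\sum_l\tr\Xi_l$. Therefore
\begin{equation}\label{eq:noise}
\Xi_l\preceq2\beta\Sigma,\qquad\sum_{l<3m}\tr\Xi_l\le6m\beta\gamma_1 .
\end{equation}

\emph{Variance.} The coefficient of $\xi_l$ in $H\bar u_1$ or $H\bar u_2$ is $1/m$ times a sum of distinct terms of the series $\eta\sum_iHA^i=I$. Also $\rho\le e^{-1/2}$, so $(1+\rho)/(1-\rho)\le5$. Hence $H(u-\E u)=\frac1m\sum_{l<3m}F_l\xi_l$, where each $F_l$ is a polynomial in $\Sigma$ of norm at most $5$. By \eqref{eq:noise}, the covariance of $Hu$ is $150\beta/m$ times an admissible matrix.

\emph{Bias.} We have $\E u-\Delta=-B(\Sigma)\Delta$, where, with $h=\gamma+\mu$ and $a=1-\eta h$,
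\[
B(\gamma)=\frac{a^m-\rho}{1-\rho}\cdot\frac1m\sum_{l=m}^{2m-1}a^l .
\]
Let $\gamma$ be an eigenvalue and $z=m\eta h$. The second factor is at most $a^m\le e^{-z}$. If $m\mu\ge\beta$, then $|a^m-\rho|\le m\eta\gamma$ and $1/(1-\rho)\le3$, so
\[
h^2B(\gamma)^2\le\frac{9\gamma}{m\eta}\,z^3e^{-2z}\le\frac{4\beta\gamma}{m}.
\]
If $m\mu<\beta$, then $\rho=0$, and $m\ge2\kappa$ forces $\gamma_r>\mu$. Thus $h\le2\gamma$, and again
$h^2B(\gamma)^2\le\frac{2\gamma}{m\eta}ze^{-4z}\le4\beta\gamma/m$.
In both cases $H(\E u-\Delta)=\Sigma^{1/2}q$ for a vector with $\|q\|^2\le4\beta/m$. Its outer product is $4\beta/m$ times an admissible matrix. Adding the variance proves the lemma, because admissible matrices form a convex set.
\end{proof}

\paragraph{The matching phase.}
For a uniform retain input $x$, let $P=I-xx^\top/\beta$ and $\cT(N)=\E[PNP]$. The map $\cT$ preserves the semidefinite order, is self-adjoint for the trace inner product, and does not increase the trace of a positive semidefinite matrix. Let $D=\E P=I-\Sigma/\beta$, with eigenvalues $d_j=1-\gamma_j/\beta$, and let $M_k=\cT^k(I)$. We have $P^2\preceq P$, and $\cT(N)-DND=\E[(P-D)N(P-D)]\succeq0$ for $N\succeq0$. Hence
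\begin{equation}\label{eq:T}
\cT(I)\preceq D,\qquad D^{2k}\preceq M_k\preceq I .
\end{equation}

\begin{lemma}\label{lem:major}
If $B\succeq0$ has eigenvalues $b_1\le\dots\le b_r$, then $\tr(M_kB)\le\sum_jb_jd_j^k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume the claim for $k$. With $b_0=0$ we can write $B=\sum_i(b_i-b_{i-1})Q_i$, where $Q_i$ is an orthogonal projection of rank $r-i+1$. So it suffices to prove $\tr(M_{k+1}Q_i)\le\sum_{j\ge i}d_j^{k+1}$.

Let $b'_1\le\dots\le b'_r$ be the eigenvalues of $\cT(Q_i)$. From $0\preceq\cT(Q_i)\preceq D$ we get $0\le b'_j\le d_j$. By self-adjointness,
$\sum_jb'_j=\tr(Q_i\cT(I))\le\tr(Q_iD)\le\sum_{j\ge i}d_j$.
The induction hypothesis, followed by summation by parts as in \eqref{eq:knap}, now gives
\[
\tr(M_{k+1}Q_i)=\tr(M_k\cT(Q_i))\le\sum_jb'_jd_j^k\le\sum_{j\ge i}d_j^{k+1}.\qedhere
\]
\end{proof}

Fix $k\ge1$ and put $\tau=\beta/k$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with $\gamma_j\le\tau$, and let $\Pi'=I-\Pi$. We will use that every $N\succeq0$ satisfies
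\begin{equation}\label{eq:split}
N\preceq2\,\Pi N\Pi+2\,\Pi'N\Pi'.
\end{equation}

\begin{lemma}\label{lem:filter}
For admissible $N$, we have $\tr\cT^{2k}(N)\le24\,\Phi$, where $\Phi=\sum_jv_je^{-\gamma_j/\tau}$.
\end{lemma}

\begin{proof}
Let $a=\tr(\Pi\Sigma)$. Then $\min\{a,\gamma_1\}=\sum_{\gamma_j\le\tau}v_j\le e\Phi$. If $a\ge\gamma_1$, the claim follows from $\tr N\le\gamma_1$. So we may assume $a\le e\Phi$.

Let $\bar N=\frac1k\sum_{l<k}\cT^l(N)$. Since $\cT$ does not increase traces, $\tr\bar N\le\gamma_1$ and
\[
\tr\cT^{2k}(N)\le\tr\cT^k(\bar N)=\tr(M_k\bar N).
\]
By \eqref{eq:T}, $N\preceq\Sigma\preceq\beta(I-\cT(I))$. The sum defining $\bar N$ therefore telescopes:
\begin{equation}\label{eq:tele}
\bar N\preceq\tau(I-M_k)\preceq\tau(I-D^{2k})\preceq2\Sigma,\qquad\text{and also}\quad\bar N\preceq\tau I.
\end{equation}
In particular $\tr(M_k\Pi\bar N\Pi)\le2a$.

Now let $B=\Pi'\bar N\Pi'$, and list its eigenvalues on the range of $\Pi'$ in increasing order as $b_1,\dots,b_p$. They satisfy $b_j\le\tau<\gamma_j$ and $\sum_jb_j\le\gamma_1$. The eigenvalues of $B+\tau\Pi$ are $b_1,\dots,b_p,\tau,\dots,\tau$. Applying Lemma~\ref{lem:major} to this matrix and subtracting $\tau\tr(M_k\Pi)$ gives
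\[
\tr(M_kB)\le\sum_{j\le p}b_jd_j^k+\tau\tr\big(\Pi(I-M_k)\big)\le\Phi+2a ,
\]
by \eqref{eq:knap} and \eqref{eq:tele}. By \eqref{eq:split}, $\tr(M_k\bar N)\le8a+2\Phi\le24\Phi$.
\end{proof}

\paragraph{Combining the phases.}
We claim that for admissible $N$ and every $s\ge0$,
\begin{equation}\label{eq:weighted}
\tr\cT^s(H^{-1}NH^{-1})\le150\sum_jv_jh_j^{-2}e^{-s\gamma_j/(6\beta)} .
\end{equation}
For $s\le1$ this follows from \eqref{eq:knap}. For $s\ge2$, take $k=\lfloor s/2\rfloor\ge s/3$ and apply \eqref{eq:split} to $H^{-1}NH^{-1}$. By \eqref{eq:knap}, the $\Pi$ block has trace at most
\[
\sum_{\gamma_j\le\tau}v_jh_j^{-2}\le e\sum_jv_jh_j^{-2}e^{-\gamma_j/(2\tau)}.
\]
The $\Pi'$ block equals $(\tau+\mu)^{-2}GNG$, where $G=(\tau+\mu)\Pi'H^{-1}$ is a symmetric contraction commuting with $\Sigma$. So $GNG$ is admissible, and by Lemma~\ref{lem:filter} this block contributes at most
\[
\frac{24}{(\tau+\mu)^2}\sum_jv_je^{-\gamma_j/\tau}\le72\sum_jv_jh_j^{-2}e^{-\gamma_j/(2\tau)}.
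\]
Here we used $h_j/(\tau+\mu)\le\max\{1,\gamma_j/\tau\}$ and $\max\{1,z\}^2e^{-z/2}\le3$ for $z\ge0$. Since $2e+144\le150$, this proves \eqref{eq:weighted}.

Write $\varepsilon=u-\Delta$ and $\zeta=o-x^\top\theta_*$, so that $\E\zeta^2\le\beta\delta^2$. A matching step maps $\varepsilon$ to $P\varepsilon+\zeta x/\beta$. Expanding the square and using $\|x\|^2\le\beta$,
\begin{equation}\label{eq:step}
\|P\varepsilon+\zeta x/\beta\|^2\le\|\varepsilon\|^2+\frac{\zeta^2-(x^\top\varepsilon)^2}{\beta}.
\end{equation}
By linearity, the final error is the sum of two vectors. The first starts from the anchoring error and evolves with $\zeta=0$; Lemma~\ref{lem:anchor} and \eqref{eq:weighted} bound its mean square. The second starts from zero; by \eqref{eq:step} its mean square is at most $s\delta^2$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives the displayed bound of the theorem.

For $m=0$, iterate \eqref{eq:step} using $\E_x(x^\top\varepsilon)^2\ge\gamma_r\|\varepsilon\|^2$. For the last statement, $\varepsilon$ lies in the span of the inputs of $S$. Hence $\E_x(x^\top\varepsilon)^2\ge\gamma_{\min}\|\varepsilon\|^2$ for $x$ uniform in $S$, and \eqref{eq:step} applies again. \qed

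\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

The hypotheses give $\kappa\ge\beta/(2\gamma_1)\ge16$ and $w_j\le\beta/(th_j)\le1$. We often use $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

\paragraph{Upper bounds.}
Mark the quantities of an instance in $\mathcal C$ with primes. Then $\gamma_j'\ge\gamma_j/2$, $h_j'\ge h_j/2$ and $\kappa'\le2\kappa$, and $b=v'/2$ satisfies the conditions of \eqref{eq:knap}. Given a real $s\in[0,t]$, run Algorithm~\ref{alg:am} with $\lfloor s/2\rfloor$ matching steps and with either $m=0$ or $m=\lfloor t/6\rfloor\ge4\kappa$. This uses at most $t$ queries. By Theorem~\ref{thm:upper} and \eqref{eq:knap}, the two choices have error at most
\[
Ce^{-cs\gamma_r/\beta}+s\delta^2\qquad\text{and}\qquad C\sum_jw_je^{-cs\gamma_j/\beta}+s\delta^2 ,
\]
respectively. Choose the one with the smaller bound. Taking $s=0$, $s=t$ and the best $s$ proves the upper bounds in (a), (b) and (c).

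\paragraph{From distributions to datasets.}
Take a finitely supported law on $\{x\in\R^r:\|x\|^2\le\beta\}$ whose second-moment matrix $\Sigma$ has its $j$-th eigenvalue in $[\frac34\gamma_j,\frac32\gamma_j]$ for each $j$. Take any $g\ne0$, and put $H=\Sigma+\mu I$ and $\Delta=H^{-1}g$.

For each $n$, choose $n$ retain inputs from the support, with empirical frequencies converging to the law. List them in uniformly random order, and pad with zero coordinates so that $d>n+1$. Let $\theta_0=-g/\mu$, and give each retain input the label $y=x^\top\theta_0$. Add one forget point
\[
x_F=\ell g,\qquad y_F=x_F^\top\theta_0-n/\ell,\qquad\text{where }\ell=\sqrt{\gamma_1}/\|g\| .
\]
The gradient of the full objective at $\theta_0$ is $2(ng+\lambda\theta_0)=0$. So $\tf=\theta_0$, and \eqref{eq:anchor} holds with the chosen $g$. For large $n$ the instance lies in $\mathcal C$: the eigenvalues converge, and the rank cannot exceed that of $\Sigma$. Its target $\Delta_n$ converges to $\Delta$.

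We may assume that the algorithm queries exactly $t$ distinct indices. Because the order is random, the inputs it receives are a uniform sample without replacement, however it picks the indices. As $n\to\infty$, this sample converges in total variation to $t$ independent draws $x_1,\dots,x_t$ from the law.

\begin{lemma}\label{lem:rotate}
For any such law and any $g\neq0$,
\[
\cR_t(0)\ge\E\,\dist\big(\Delta,\spn\{g,x_1,\dots,x_t\}\big)^2\big/\|\Delta\|^2 .
\]
\end{lemma}

\begin{proof}
Apply to all inputs a Haar-random orthogonal map $U$ of $\R^r$ that fixes $g$. The trained model, the forget point, the labels and the exact outputs do not change. The target becomes $U\Delta_n$.

Condition on the algorithm's randomness and on the unrotated sample, which are independent of $U$. Let $Q$ be the identity on the span of $g$ and the sample, and minus the identity on its orthogonal complement. Then $U$ and $UQ$ have the same law and produce the same observations. For any estimate, the average of the two squared errors is at least $\frac14\|\Delta_n-Q\Delta_n\|^2$, which is the squared distance from $\Delta_n$ to that span. Let $n\to\infty$.
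\end{proof}

\paragraph{Two hard distributions.}
The \emph{axis law} with top eigenvalue $\gamma_1'\in[\frac34\gamma_1,\frac32\gamma_1]$ returns $\sqrt\beta e_1$ with probability $\gamma_1'/\beta$, returns $\sqrt\beta e_j$ with probability $\gamma_j/\beta$ for $j\ge2$, and returns $0$ otherwise.

The second law needs sparse vectors of bounded norm. Suppose we are given rates $q_j\in(0,\frac14]$ and sizes $a_j\ge0$ for $j=2,\dots,r$. Sort the indices by decreasing $a_j$, and cut them into consecutive blocks, closing a block as soon as its total rate reaches $\frac14$. Each block has total rate at most $\frac12$. Independently in each block, \emph{activate} at most one index, choosing $j$ with probability $q_j$. In each block after the first, the largest size is at most $4\sum q_ja_j$, summed over the preceding block. So for any signs $\sigma_j$,
\begin{equation}\label{eq:norm}
\Big\|\sum_{j\text{ active}}\sigma_j\sqrt{a_j}\,e_j\Big\|^2\le\max_ja_j+4\sum_jq_ja_j .
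\end{equation}
We call the vector on the left, with independent random signs, a \emph{sparse vector}.

Put
\[
\pi=\frac{16\gamma_1}{\beta}\le\frac12,\qquad p_j=\max\Big\{\frac1t,\frac{4\gamma_j}{\beta}\Big\},\qquad\omega_j=\frac1{8\sqrt{tp_j}}\le\frac18 .
\]
Since $t\pi\ge200$, we have $p_j/(1-\pi)\le p_j/\pi\le\frac14$. Given $b_j\in[0,v_j]$ for $j\ge2$, the \emph{tilted law} returns:
\begin{itemize}
\item with probability $\pi$, a \emph{carrier}: $\frac14\sqrt\beta e_1$ plus a sparse vector with rates $p_j/\pi$, sizes $b_j/p_j$ and $\E\sigma_j=\omega_j$;
\item otherwise, a \emph{filler}: a sparse vector with rates $p_j/(1-\pi)$, sizes $(\gamma_j-b_j)/p_j$ and $\E\sigma_j=0$.
\end{itemize}
In both cases $\max_ja_j\le\beta/4$ and $\sum_jq_ja_j\le\beta/16$. So \eqref{eq:norm} gives $\|x\|^2\le\beta$.

The mean of a carrier is $\frac14\sqrt\beta(e_1+\nu)$, where $\nu_1=0$ and, for $j\ge2$,
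\begin{equation}\label{eq:c}
c_j:=\gamma_1\nu_j=\frac1{32}\sqrt{\frac{\beta b_j}{t}} .
\end{equation}
Thus $\|\nu\|^2\le1/(64t\pi)\le1/64$. Write $\nu_B$ for the restriction of $\nu$ to a carrier block $B$. Comparing entries gives
\begin{equation}\label{eq:sigma}
\Sigma=\gamma_1(e_1+\nu)(e_1+\nu)^\top+\Gamma,\qquad
\Gamma=\diag(0,\gamma_2,\dots,\gamma_r)-\gamma_1\sum_B\nu_B\nu_B^\top .
\end{equation}
In particular $\Sigma_{jj}=\gamma_j$ for all $j$. For distinct $i,j\ge2$ we have $\Sigma_{1j}=c_j$ and $0\le\Sigma_{ij}\le c_j\nu_i$.

To check the spectrum, note that $\gamma_1\nu_j^2=\omega_j^2b_jp_j/\pi\le\gamma_jp_j/(64\pi)$. Cauchy--Schwarz within each block gives
\[
\tfrac{127}{128}\diag(\gamma)\preceq\gamma_1e_1e_1^\top+\Gamma\preceq\diag(\gamma).
\]
Also $\Sigma=K(\gamma_1e_1e_1^\top+\Gamma)K^\top$ with $K=I+\nu e_1^\top$, whose singular values lie in $[\frac78,\frac98]$. By the min-max principle, the $j$-th eigenvalue of $\Sigma$ lies in $[\frac34\gamma_j,\frac32\gamma_j]$, as required.

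\paragraph{Lower bound with exact outputs.}
We apply Lemma~\ref{lem:rotate} three times, to account for the terms $j=1$, $j=r$ and $1<j<r$ of $\cE_t$. Under the tilted law, call $j\ge2$ \emph{unseen} if it is active in none of the $t$ draws. Note that $tp_j\le1+4t\gamma_j/\beta$.

\emph{The term $j=1$.} Use the axis law with $\gamma_1'=\frac32\gamma_1$, and take $\Delta=e_1+e_r$. Then $g=h_1'e_1+h_re_r$, where $h_1'=\gamma_1'+\mu\ge\frac54h_r$. With probability at least $e^{-5t\gamma_1/\beta}$, neither of these two axes is drawn. The squared distance in Lemma~\ref{lem:rotate} is then $(h_1'-h_r)^2/(h_1'^2+h_r^2)\ge1/41$. As $w_1\le1$,
\begin{equation}\label{eq:first}
\cR_t(0)\ge c\,w_1e^{-Ct\gamma_1/\beta}.
\end{equation}

\emph{The term $j=r$.} Use the tilted law with $b_r=v_r$ and all other $b_j=0$, and take $g=e_1$. Then $\Delta$ is supported on coordinates $1$ and $r$, and $\Delta_r=-c_r\Delta_1/h_r$. By \eqref{eq:c}, $c_r^2/h_r^2=w_r/1024$, so $\Delta_r^2\ge w_r\|\Delta\|^2/1025$. The index $r$ is unseen with probability $(1-2p_r)^t\ge e^{-4tp_r}$, and the squared distance is then at least $\Delta_r^2$. So
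\begin{equation}\label{eq:last}
\cR_t(0)\ge c\,w_re^{-Ct\gamma_r/\beta}.
\end{equation}

\emph{The terms $1<j<r$.} Use the tilted law with $b_j=v_j$ for $1<j<r$ and $b_r=0$, and take $\Delta=e_1+e_r$. Then
\[
g=h_1e_1+\sum_{1<j<r}c_je_j+h_re_r .
\]
Let $J$ be the set of unseen indices strictly between $1$ and $r$, and let $Y=\sum_{j\in J}w_j$. Suppose that $r$ is unseen. Projecting onto the coordinates $J\cup\{r\}$ sends all draws to $0$, sends $\Delta$ to $e_r$, and sends $g$ to $h_re_r+\sum_Jc_je_j$. Since $c_j^2=h_j^2w_j/1024\ge h_r^2w_j/1024$, the squared distance is at least
\[
\frac{\sum_Jc_j^2}{h_r^2+\sum_Jc_j^2}\ge\frac1{1024}\cdot\frac{Y}{1+Y}.
\]

By Markov's inequality, with probability at least $\frac12$ there are at most $2\pi t$ carriers. Condition on any such assignment of types to the draws. The rates of index $j$ then sum to at most $4tp_j$ over the draws, so $j$ is unseen with probability $s_j\ge e^{-8tp_j}$. Let $Z=\sum_{1<j<r}w_js_j$, and let $A_j$ be the event that both $j$ and $r$ are unseen.

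In one draw, conditioning on $j$ being inactive raises the rate of $r$ by a factor of at most $\frac43$. Hence $\Pr(A_j)\ge s_je^{-11tp_r}$. Conditioning on $A_j$ keeps the draws independent and cannot lower the rate of any third index. Hence $\E[Y\mid A_j]\le w_j+Z\le1+Z$. By Jensen's inequality,
\[
\E\Big[\mathbf 1\{r\text{ unseen}\}\frac Y{1+Y}\Big]
=\sum_{1<j<r}w_j\Pr(A_j)\,\E\Big[\frac1{1+Y}\,\Big|\,A_j\Big]
\ge e^{-11tp_r}\frac{Z}{2+Z}.
\]
Using $Z/(2+Z)\ge\frac13\min\{1,Z\}$ and $\gamma_r\le\gamma_j$, we obtain
\begin{equation}\label{eq:mid}
\cR_t(0)\ge c\min\Big\{e^{-Ct\gamma_r/\beta},\ \sum_{1<j<r}w_je^{-Ct\gamma_j/\beta}\Big\}.
\end{equation}
Averaging \eqref{eq:first}, \eqref{eq:last} and \eqref{eq:mid} proves the lower bound in (b).

\paragraph{Lower bound with inexact outputs.}
For $0<\delta\le\infty$, define
\[
V=\max\Big\{\sum_jz_j:\ 0\le z_j\le w_j,\ \sum_j\gamma_jz_j\le\beta\delta^2\Big\}.
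\]
We show that
\begin{equation}\label{eq:V}
\cR_t(\delta)\ge c\min\{1,V\}.
\end{equation}
Scale a maximizer $z$ so that $\sum_jz_j=\min\{1,V\}$. We use the methods of Le Cam and Assouad \cite{Tsy09} in the following form. Suppose that two targets $\vartheta,\vartheta'$ give observation laws at total variation distance at most $\frac12$. Then every estimator has average squared error at least $\frac18\|\vartheta-\vartheta'\|^2$. To see this, integrate $\|u-\vartheta\|^2+\|u-\vartheta'\|^2\ge\frac12\|\vartheta-\vartheta'\|^2$ against the minimum of the two laws.

\emph{The terms $j\ge2$.} Use the tilted law with $b_j=th_j^2z_j/\beta\le v_j$, so that $c_j=h_j\sqrt{z_j}/32$, and take $g=e_1$. Row $j$ of $H\Delta=e_1$, together with \eqref{eq:sigma}, gives
\[
|h_j\Delta_j+c_j\Delta_1|\le c_j\|\nu\|\,\|\Delta\|\le c_j\|\Delta\|/8 .
\]
So $|\Delta_j|\le\sqrt{z_j}\|\Delta\|/16$ for $j\ge2$, and hence $|\Delta_1|\ge0.99\|\Delta\|$. Substituting this back,
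\begin{equation}\label{eq:coords}
\frac{\sqrt{z_j}}{64}\le\frac{|\Delta_j|}{\|\Delta\|}\le\frac{\sqrt{z_j}}{16}.
\end{equation}

Give carriers the output $o=y+\frac14\sqrt\beta(e_1+\nu)^\top\Delta$, fillers the output $o=y$, and the forget point its exact output. By \eqref{eq:sigma} and \eqref{eq:coords}, the mean squared output error on the retain set converges to
\[
\Delta^\top\Gamma\Delta\le\sum_{j\ge2}\gamma_j\Delta_j^2\le\beta\delta^2\|\Delta\|^2/256 .
\]
So the outputs are $\delta$-accurate for large $n$.

Now multiply each coordinate $j\ge2$ of the whole dataset by its own independent uniform sign, keeping the labels and outputs. The coordinates of the target change by the same signs, and the accuracy of the outputs is unaffected. The data given at the start do not depend on the signs. The label and output of a retain point are fixed functions of its first coordinate, so only the sampled inputs carry information.

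Reversing the $j$-th sign changes the law of a draw only by replacing $\omega_j$ with $-\omega_j$. The KL divergence per draw is therefore at most
\[
p_j\,\omega_j\log\frac{1+\omega_j}{1-\omega_j}\le3p_j\omega_j^2=\frac3{64t}.
\]
By Pinsker's inequality, the two sample laws are within total variation $\frac12$ for large $n$. Apply the two-point bound to each coordinate, with the other signs fixed, and sum. By \eqref{eq:coords}, $\cR_t(\delta)\ge c\sum_{j\ge2}z_j$.

\emph{The term $j=1$.} Let $\omega=\sqrt{z_1}/8$. Use the two axis laws with $\gamma_1^\pm=(1\pm\omega)\gamma_1$, and take $g=e_1$. The targets $\Delta^\pm=e_1/(\gamma_1^\pm+\mu)$ satisfy $\|\Delta^+\|\le\|\Delta^-\|$ and
\[
\frac{\|\Delta^+-\Delta^-\|}{\|\Delta^-\|}=\frac{2\omega\gamma_1}{\gamma_1^++\mu}\in\Big[\frac\omega2,\,2\omega\Big].
\]
In both instances use the outputs $o=x^\top(\tf+\Delta^+)$. On $S_R$ and on $S_F$, their limiting mean squared error is $0$ in the first instance. In the second it is at most $4\omega^2\gamma_1\|\Delta^-\|^2\le\beta\delta^2\|\Delta^-\|^2/16$. So they are $\delta$-accurate for large $n$.

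Since $z_1\le w_1\le\beta/(t\gamma_1)$, the $\chi^2$ divergence per draw, and hence the KL divergence, is at most
\[
\Big(\frac{2\omega\gamma_1}{\beta}\Big)^2\Big(\frac{8\beta}{7\gamma_1}+\frac{32}{31}\Big)\le\frac{5\omega^2\gamma_1}{\beta}\le\frac5{64t}.
\]
Pinsker's inequality and the two-point bound give $\cR_t(\delta)\ge cz_1$. This completes the proof of \eqref{eq:V}. For $\delta=\infty$ we have $V=\sum_jw_j$, which proves the lower bound in (a).

\paragraph{Completing part (c).}
Exact outputs are $\delta$-accurate, so part (b) gives $\cR_t(\delta)\ge c\,\cE_t(C_0t)$ for a universal $C_0\ge1$. Let
\[
F=\min_{0\le s\le t}\{\cE_t(C_0s)+s\delta^2\},\qquad\Lambda=2\log(e+\kappa/\delta^2)\ge2 .
\]
If $V\ge1$, then \eqref{eq:V} suffices, because $F\le1$. Suppose $V<1$. By linear programming duality, there is an $s_0\ge0$ with
\[
V=s_0\delta^2+\sum_jw_j(1-s_0\gamma_j/\beta)_+ .
\]
Let $W=\sum_jw_j\le\kappa^2/t\le\kappa$. Considering the cases $s_0\le\frac12$ and $s_0>\frac12$ shows that $V\ge\frac12\min\{W,\delta^2\}$. Hence $We^{-\Lambda/2}\le\min\{W,\delta^2\}\le2V$.

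If $\Lambda s_0\le t$, take $s=\Lambda s_0$. The inequality $e^{-\Lambda z}\le2(1-z)_++e^{-\Lambda/2}$, valid for $z\ge0$, gives $F\le(\Lambda+2)V$. If $\Lambda s_0>t$, take $s=t$ to get $F\le\cE_t(C_0t)+\Lambda V$. In both cases $F\le C\Lambda\,\cR_t(\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

Write $\varepsilon=\theta_t-\theta_*$ and $z_t=\E\|\varepsilon\|^2$. A step of size $\eta$ maps $\varepsilon$ to
\[
(I-\eta H)\varepsilon-\eta\big[\nabla f_i(\theta_*)+(x_ix_i^\top-\Sigma)\varepsilon\big].
\]
The bracket has conditional mean zero. By $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, its mean square is at least $\sigma_f^2/2-\beta^2z_t$. We obtain essentially the recursion of \cite{GRP24}:
\[
z_{t+1}\ge(1-\eta L)^2z_t+\eta^2(\sigma_f^2/2-\beta^2z_t)\ge(1-2\eta L)z_t+\eta^2\sigma_f^2/2 .
\]
Let $a=\min\{2z_0,\sigma_f^2/(4L^2)\}$, which we may assume is positive. The bound $z_t\ge a/(t+2)$ holds at $t=0$. Suppose it holds at $t$. Using $1-2\eta L\ge0$ and then minimizing over $\eta$,
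\[
z_{t+1}\ge\frac a{t+2}-\frac{2L^2a^2}{\sigma_f^2(t+2)^2}\ge\frac a{t+2}-\frac a{2(t+2)^2}\ge\frac a{t+3}.
\]
This completes the induction. \qed

\end{document}
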